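\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\primal}{\mathcal{P}}
\newcommand{\dual}{\mathcal{D}}
\newcommand{\paux}{\mathcal{P}_{\mathrm{aux}}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of the equivalence of SDP and games]{A short proof of the
equivalence of semidefinite programming and zero-sum semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Work of Dantzig (1951), Adler (2013) and von Stengel (2024) shows that a linear
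program can be solved by solving one zero-sum matrix game. Elliott, Ickstadt,
Theobald and Tsigaridas (2026) proved the semidefinite counterpart for programs
that have strongly optimal solutions or a strictly unbounded direction.

We give a short proof of their theorem, with the same game, hypotheses and
conclusions. The idea is that a rescaled optimum of the auxiliary program
protects the minimizing player as well as an optimal strategy does, although
its trace is less than one. The remaining trace can be spent in any direction,
and this forces every optimal strategy of the opponent to satisfy the
inequalities of an infeasibility certificate whenever the value is positive.
The bounded and the unbounded case both follow. Beyond the existence of the
game value, the proof uses no duality theorem.
\end{abstract}

\maketitle

\section{Introduction}

A semidefinite program (SDP) is obtained from a linear program (LP) by putting
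the cone of positive semidefinite matrices in place of the nonnegative orthant.
The same replacement turns matrix games into semidefinite games, whose
strategies are positive semidefinite matrices of trace one. Results do not pass
automatically from the linear to the semidefinite setting, because an SDP can
have a duality gap or an optimal value that is not attained.

Dantzig \cite{dantzig} attached to each LP a symmetric zero-sum game whose
optimal strategies solve the LP, except in one degenerate case. Adler
\cite{adler} gave a reduction without this exception. The games of Brooks and
Reny \cite{br} and of von Stengel \cite{vs} also return Farkas certificates for
infeasible programs. Von Stengel's game is Dantzig's game with one additional
row, which contains a bound $M$ on an optimal solution of an auxiliary program.

Ickstadt, Theobald and Tsigaridas \cite{itt} extended Dantzig's game to SDPs,
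and Dimou \cite{dimou} studied the conic setting. Elliott, Ickstadt, Theobald
and Tsigaridas \cite{eitt} then introduced the semidefinite version $G_M$ of
von Stengel's game. Their equivalence theorem has two parts. The value $v$ of
$G_M$ vanishes exactly when strongly optimal solutions exist, and these can
then be read off from the second player's optimal strategies. If there is a
strictly unbounded direction, then every optimal strategy of the first player
contains an infeasibility certificate, and its weight $u$ on the additional row
equals $v$.

Our aim is a simpler proof of both parts, which appear below as
Theorems~\ref{th:bounded} and~\ref{th:unbounded} and are combined in
Corollary~\ref{co:full}. The second part is the harder one. Its proof in
\cite{eitt} applies semidefinite strong duality to show that the auxiliary
program attains its infimum. It then follows the approach of \cite{vs} and
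establishes in turn that $0<u<1$, that the additional row is tight, that
$u\ge v$, that $u\le v$ (by a long chain of inequalities), and that the
homogenizing coordinate vanishes. For LPs, Adler and von Stengel
\cite[Theorems~2 and~3]{avs} recently gave a shorter proof, the simplest that
we know. They first analyze the Brooks--Reny game. They then transfer the
result to von Stengel's game by comparing two primal-dual pairs of bounded
Phase~I programs, using a fractional change of variables and complementary
slackness.

Our proof needs no second game, no dual of the auxiliary program and no
complementary slackness. On strategies, the additional row pays $1-(M+1)t$,
where $t$ is the homogenizing coordinate. We scale an optimum of the auxiliary
program so that this number equals its largest constraint violation. The
resulting matrix $Z^\circ$ concedes at most $v$ and has trace less than one. An
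optimal strategy of the first player earns at least $v$ against every
completion of $Z^\circ$ to trace one. So the linear part of her payoff is
nonnegative on the whole cone, and all assertions follow from this one fact
(Lemma~\ref{le:key}). Attainment is reduced to the existence of a minimum of a
coercive function (Lemma~\ref{le:attained}).

Several ingredients come from the earlier work. The game, the auxiliary program
and the formula for the value are due to \cite{vs} for LPs and to \cite{eitt}
for SDPs. Playing a skew-symmetric game against a copy of one's own strategy is
classical. The proofs in \cite{avs,eitt,vs} also exploit that an auxiliary
optimum satisfies the bound with room to spare; in \cite{avs} this makes a dual
multiplier vanish. Our contribution is the completion argument, which uses this
room directly, together with the elementary proof of attainment.

Section~\ref{se:prelim} fixes the terminology, and Section~\ref{se:reduction}
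contains the whole proof. The rest is supplementary. Section~\ref{se:M} bounds
$M$ for integer data, Section~\ref{se:examples} discusses two examples, and
Section~\ref{se:outlook} comments on other cones.

\section{Preliminaries}\label{se:prelim}

Let $m,n\ge1$ and $[m]=\{1,\dots,m\}$. We write $\sym_n$ for the real symmetric
$n\times n$ matrices, with inner product $\langle R,S\rangle=\tr(RS)$, and
$\sym_n^+$ for the positive semidefinite ones. The all-ones vector is $\ones$.
The largest eigenvalue of $S\in\sym_n$ satisfies
\begin{equation}\label{eq:lmax}
 \lmax(S)=\max\{\langle R,S\rangle \,:\, R\succeq0,\ \tr R=1\}.
\end{equation}
If $S$ is block diagonal, the maximum is attained by a matrix $R$ with the same
block structure.

\subsection{Semidefinite programming}

For $A_1,\dots,A_m,C\in\sym_n$ and $b\in\R^m$ we consider the pair
\begin{align*}
 \primal:&\quad \inf\{\langle C,X\rangle \,:\,
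   \langle A_i,X\rangle\ge b_i\ (i\in[m]),\ X\in\sym_n^+\},\\
 \dual:&\quad \sup\{b^Ty \,:\, \textstyle\sum_i y_iA_i\preceq C,\ y\in\R^m_+\}.
\end{align*}
Feasible points satisfy
$b^Ty\le\sum_i y_i\langle A_i,X\rangle\le\langle C,X\rangle$. They are called
\emph{strongly optimal} if $\langle C,X\rangle=b^Ty$, or equivalently if
$\langle C,X\rangle\le b^Ty$.

\begin{definition}
An \emph{unbounded direction for $\primal$} is a matrix $W\in\sym_n^+$ with
$\langle C,W\rangle<0$ and $\langle A_i,W\rangle\ge0$ for all $i$. An
\emph{unbounded direction for $\dual$} is a vector $z\in\R_+^m$ with $b^Tz>0$
and $\sum_i z_iA_i\preceq0$. The direction is \emph{strictly unbounded} if
$\langle A_i,W\rangle>0$ for all $i$, respectively if $\sum_i z_iA_i\prec0$.
\end{definition}

Such a $W$ certifies that $\dual$ is infeasible, since a feasible $y$ would
give $0\le\sum_i y_i\langle A_i,W\rangle\le\langle C,W\rangle<0$. Such a $z$
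certifies that $\primal$ is infeasible, since a feasible $X$ would give
$0<b^Tz\le\sum_i z_i\langle A_i,X\rangle\le0$.

\subsection{Semidefinite games}

In a \emph{zero-sum semidefinite game} \cite{itt}, the two players choose
\emph{strategies} $U\in\sym_{d_1}^+$ and $Y\in\sym_{d_2}^+$ of trace one. The
second player pays the first the amount $p(U,Y)$, where $p$ is bilinear. The
minimax theorem for bilinear functions on nonempty compact convex sets (see
\cite{sion}) states that
\[
 \max_U\min_Y p(U,Y)=\min_Y\max_U p(U,Y).
\]
This number $v$ is the \emph{value}. A strategy $U$ is \emph{optimal} if
$p(U,Y)\ge v$ for all strategies $Y$, and $Y$ is \emph{optimal} if
$p(U,Y)\le v$ for all strategies $U$. An \emph{equilibrium} is a pair of
optimal strategies.

\section{The reduction to a semidefinite game}\label{se:reduction}

Let $V\subseteq\sym_{n+m+1}$ be the space of matrices $Z=\diag(X,y,t)$ with
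diagonal blocks $X\in\sym_n$ and $y_1,\dots,y_m,t\in\R$. Let $K$ be the cone of
positive semidefinite matrices in $V$. Put $F=\diag(0,0,1)$, so that
$t=\langle F,Z\rangle$. We collect the data in the linear map $B:V\to V$,
\[
 B(Z)=\diag\Big(\sum\nolimits_i y_iA_i-tC,\ \
   \big(tb_i-\langle A_i,X\rangle\big)_{i\in[m]},\ \
   \langle C,X\rangle-b^Ty\Big).
\]
For $Z'=\diag(X',y',t')$ we have
\begin{align*}
 \langle Z',B(Z)\rangle
 ={}&\sum\nolimits_i\big(y_i\langle A_i,X'\rangle-y_i'\langle A_i,X\rangle\big)\\
 &+t\big(b^Ty'-\langle C,X'\rangle\big)-t'\big(b^Ty-\langle C,X\rangle\big).
\end{align*}
Hence $B$ is skew-symmetric:
\begin{equation}\label{eq:skew}
 \langle Z',B(Z)\rangle=-\langle B(Z'),Z\rangle,
 \qquad \langle Z,B(Z)\rangle=0.
\end{equation}
A pair $(X,y)\in\sym_n^+\times\R^m_+$ is strongly optimal if and only if
$B(\diag(X,y,1))\preceq0$. The auxiliary program of
\cite[Definition~3.3]{eitt} minimizes the violation of this condition.

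\begin{definition}\label{de:aux}
The \emph{auxiliary SDP} is
\[
 \paux:\quad
 \inf\{w \,:\, B(\diag(X,y,1))\preceq wI,\ X\succeq0,\ y\ge0,\ w\ge0\}.
\]
Its infimum is denoted by $w^*$. A number $M>0$ is a \emph{solution bound} if
some optimal solution $(X^*,y^*,w^*)$ satisfies
\begin{equation}\label{eq:M}
 \tr X^*+\ones^Ty^*+1\le M.
\end{equation}
If the infimum is not attained, every $M>0$ counts as a solution bound.
\end{definition}

The next statement is \cite[Lemma~3.5]{eitt}. We use the same two relaxations
of $\paux$ as that paper, but minimize them directly.

\begin{lemma}\label{le:attained}
If there is a strictly unbounded direction for $\primal$ or for $\dual$, then
$w^*$ is attained and positive.
\end{lemma}

\begin{proof}
Put $\alpha(X)=\max_i(b_i-\langle A_i,X\rangle)$ and
$\beta(y)=\lmax(\sum_i y_iA_i-C)$. Then $\paux$ asks for the minimum over
$\sym_n^+\times\R_+^m$ of
\[
 f(X,y)=\max\{0,\ \alpha(X),\ \beta(y),\ \langle C,X\rangle-b^Ty\}.
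\]

Let $W$ be strictly unbounded for $\primal$, scaled to $\tr W=1$. By
\eqref{eq:lmax},
$\beta(y)\ge\sum_i y_i\langle A_i,W\rangle-\langle C,W\rangle$. So on $\R_+^m$
the continuous function $\beta$ is positive and tends to infinity with $\|y\|$.
It therefore has a minimizer $y^*$. For large $s$, both $\alpha(sW)$ and
$\langle C,sW\rangle-b^Ty^*$ are negative. Then $f(sW,y^*)=\beta(y^*)>0$, and
this is the minimum of $f$ because $f(X,y)\ge\beta(y)$.

Let $z$ be strictly unbounded for $\dual$, scaled to $\ones^Tz=1$. Then
$\alpha(X)\ge b^Tz-\langle\sum_i z_iA_i,X\rangle$. So on $\sym_n^+$ the
function $\alpha$ is positive, tends to infinity with $\|X\|$, and has a
minimizer $X^*$. For large $s$, both $\beta(sz)$ and
$\langle C,X^*\rangle-s\,b^Tz$ are negative, and $f(X^*,sz)=\alpha(X^*)>0$ is
the minimum of $f$.
\end{proof}

We now describe the \emph{modified Dantzig game} $G_M$ of
\cite[(3.10), (3.11)]{eitt}. The second player chooses $Z=\diag(X,y,t)\in K$
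with $\tr Z=1$. The first player chooses $\diag(Z',u)$ with
$Z'=\diag(X',y',t')\in K$, $u\ge0$ and $\tr Z'=1-u$. The payoff is
$\langle Z',B(Z)\rangle+u(\tr X+\ones^Ty-Mt)$. Entries outside the diagonal
blocks have no effect on the payoff and are taken to be zero, as in
\cite{eitt}. Since $\tr Z=1$, the payoff equals
\begin{equation}\label{eq:payoff}
 \langle Z',B(Z)\rangle+u\big(1-(M+1)t\big).
\end{equation}
Let $v$ be the value of $G_M$. The choices $u=0$ and $u=1$ show, with
\eqref{eq:lmax}, that every optimal strategy $Z$ of the second player satisfies
\begin{equation}\label{eq:second}
 B(Z)\preceq vI \qquad\text{and}\qquad 1-(M+1)t\le v.
\end{equation}
In particular, $v\ge\langle Z,B(Z)\rangle=0$.

The two results to be proved are \cite[Theorems~3.6 and~3.10]{eitt}.

\begin{thm}[Equivalence theorem, bounded case]\label{th:bounded}
Let $M$ be a solution bound. Then $v=0$ if and only if $(\primal,\dual)$ has
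strongly optimal solutions. In that case every optimal strategy $\diag(X,y,t)$
of the second player has $t>0$, and $(X/t,y/t)$ is strongly optimal.
\end{thm}

\begin{thm}[Equivalence theorem, unbounded case]\label{th:unbounded}
Let $M$ be a solution bound, and suppose that $\primal$ or $\dual$ has a
strictly unbounded direction. Then every optimal strategy $\diag(X',y',t',u)$
of the first player has $t'=0$ and $u=v>0$. Moreover, $X'$ is an unbounded
direction for $\primal$, so that $\dual$ is infeasible, or $y'$ is an unbounded
direction for $\dual$, so that $\primal$ is infeasible.
\end{thm}

Both rest on the following lemma.

\begin{lemma}\label{le:key}
Let $(X^*,y^*,w^*)$ be an optimal solution of $\paux$ that satisfies
\eqref{eq:M}. Then every optimal strategy $\diag(Z',u)$ of the first player in
$G_M$ satisfies
\[
 u=v=\frac{w^*}{M+1+w^*},\qquad ut'=0,\qquad B(Z')\preceq-u(M+1)F.
\]
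\end{lemma}

\begin{proof}
Put $\theta=1/(M+1+w^*)$ and
\[
 \rho=\theta w^*=1-(M+1)\theta<1.
\]

\emph{Step 1: $\rho\le v$.} Apply \eqref{eq:second} to an optimal strategy
$\diag(X,y,t)$ of the second player. If $t\le\theta$, then
$v\ge1-(M+1)t\ge\rho$. If $t>\theta$, then $(X/t,y/t,v/t)$ is feasible for
$\paux$, so $v\ge tw^*\ge\rho$.

\emph{Step 2: completing the trace.} By \eqref{eq:payoff}, the payoff of
$\diag(Z',u)$ against a strategy $Z$ is $u+\ell(Z)$, where $\ell$ is the linear
function on $V$ given by
\[
 \ell(Z)=\langle Z',B(Z)\rangle-u(M+1)\langle F,Z\rangle.
\]
Let $Z^\circ=\theta\diag(X^*,y^*,1)\in K$. Since $B(Z^\circ)\preceq\rho I$ and
$1-(M+1)\theta=\rho$,
\begin{equation}\label{eq:circ}
 u+\ell(Z^\circ)\le(1-u)\rho+u\rho=\rho.
\end{equation}
By \eqref{eq:M}, the unused trace $\varepsilon=1-\tr Z^\circ$ is positive. For
every strategy $Z$, the matrix $Z^\circ+\varepsilon Z$ is again a strategy, so
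\[
 v\le u+\ell(Z^\circ)+\varepsilon\,\ell(Z)\le v+\varepsilon\,\ell(Z).
\]
Hence $\ell\ge0$ on $K$. By \eqref{eq:skew} and \eqref{eq:lmax}, this says that
$B(Z')\preceq-u(M+1)F$.

\emph{Step 3: copying the first player.} We have $0\le\ell(Z')=-u(M+1)t'$ by
\eqref{eq:skew}, so $ut'=0$ and $\ell(Z')=0$. From $\ell(Z^\circ)\ge0$ and
\eqref{eq:circ} we get $u\le\rho<1$. Thus $Z'/(1-u)$ is a strategy of the
second player, and the payoff against it is $u$. Therefore
$v\le u\le\rho\le v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
If strongly optimal solutions exist, then $w^*=0$ is attained, and
Lemma~\ref{le:key} gives $v=0$. Conversely, let $v=0$ and let $Z=\diag(X,y,t)$
be optimal for the second player. By \eqref{eq:second}, $t\ge1/(M+1)$ and
$B(Z/t)\preceq0$. So $(X/t,y/t)$ is strongly optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unbounded}]
By Lemma~\ref{le:attained}, $w^*$ is attained and positive. Lemma~\ref{le:key}
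gives $u=v>0$ and hence $t'=0$. Block by block, $B(Z')\preceq-v(M+1)F$ now
reads
\begin{equation}\label{eq:cert}
 \sum\nolimits_i y_i'A_i\preceq0,\quad
 \langle A_i,X'\rangle\ge0\ \ (i\in[m]),\quad
 b^Ty'-\langle C,X'\rangle\ge v(M+1).
\end{equation}
The last inequality implies $\langle C,X'\rangle<0$ or $b^Ty'>0$. In the first
case $X'$ is an unbounded direction for $\primal$, and in the second case $y'$
is one for $\dual$.
\end{proof}

\begin{rem}\label{re:sharp}
The bound \eqref{eq:M} was used only to obtain $\tr Z^\circ<1$. So the lemma
and both theorems remain true for every $M>0$ such that some optimal solution
of $\paux$ has $\tr X^*+\ones^Ty^*<M+w^*$. Example~\ref{ex:sharp} shows that
equality is not enough.
\end{rem}

As in \cite[Definition~3.14]{eitt}, the pair $(\primal,\dual)$ satisfies the
\emph{constraint qualification} if it has strongly optimal solutions or if one
of the two programs has a strictly unbounded direction. We arrive at
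\cite[Corollary~3.15]{eitt}.

\begin{cor}[Full equivalence]\label{co:full}
\leavevmode
\begin{enumerate}
\item The equilibria of any zero-sum semidefinite game are given by the
solutions of a semidefinite program.
\item If $(\primal,\dual)$ satisfies the constraint qualification and $M$ is a
solution bound, then every equilibrium of $G_M$ yields strongly optimal
solutions or an infeasibility certificate for $\primal$ or $\dual$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (2) follows from Theorems~\ref{th:bounded} and~\ref{th:unbounded}. Part
(1) is due to \cite[Theorem~4.1]{itt}, and we include the standard argument.
Write $p(U,Y)=\langle U,L(Y)\rangle=\langle L^*(U),Y\rangle$ with $L$ linear.
Consider the semidefinite feasibility problem
\[
 L(Y)\preceq sI,\quad L^*(U)\succeq sI,\quad U,Y\succeq0,\quad \tr U=\tr Y=1
\]
in the unknowns $U,Y,s$. By \eqref{eq:lmax}, it says that the strategy $Y$
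concedes at most $s$ and that the strategy $U$ earns at least $s$. This holds
exactly when $s=v$ and both strategies are optimal.
\end{proof}

\section{A solution bound for integer data}\label{se:M}

The theorems above hold for every solution bound. To write down $G_M$ from the
input, one also wants a bound that is known in advance. The bound in
\cite[Corollary~4.3]{eitt} has explicit constants, but assumes that an optimum
of $\paux$ corresponds to an isolated solution of the KKT system.
Lemma~\ref{le:key} gives a bound without this assumption, though with an
absolute constant that we do not compute. We use the following estimate.

\begin{thm}[Porkolab and Khachiyan \cite{pk}]\label{th:pk}
Consider $k$ linear inequalities in a matrix $U\in\sym_r^+$, $r\ge2$, with
integer coefficients of bitsize at most $\tau$. If the system is feasible, it
has a solution with $\log\|U\|\le\tau\,r^{O(\min\{k,r^2\})}$.
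\end{thm}

\begin{cor}
There is an absolute constant $c$ with the following property. If the entries
of $A_1,\dots,A_m,C,b$ are integers of bitsize at most $\tau$, where
$\tau\ge1$, then every $M$ with $\log_2M\ge\tau\,(n+m)^{c(n^2+m)}$ is a
solution bound.
\end{cor}

\begin{proof}
We may assume that $w^*$ is attained, say at $Z^*=\diag(X^*,y^*,1)$. Consider
the system
\begin{equation}\label{eq:system}
 \langle F,Z\rangle=1,\quad B(Z)\preceq wI,\quad \tr R=1,\quad B(R)\preceq-wF
\end{equation}
in $Z,R\in K$ and $w\ge0$. It is feasible: apply Lemma~\ref{le:key} with any
solution bound $M_0$, note that $u(M_0+1)/(1-u)=w^*$, and take
$(Z,R,w)=(Z^*,Z'/(1-u),w^*)$. Every solution of \eqref{eq:system} satisfies
\[
 w\le-\langle B(R),Z^*\rangle=\langle R,B(Z^*)\rangle\le w^*,
\]
so its part $(Z,w)$ gives an optimal solution of $\paux$.

Introduce a slack matrix in $K$ for each of the two matrix inequalities. Regard
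the blocks of all unknowns as diagonal blocks of one positive semidefinite
matrix of order $4(n+m+1)+1$, whose other entries occur in no constraint. Then
\eqref{eq:system} consists of $O(n^2+m)$ linear equations with integer
coefficients of bitsize $O(\tau)$. Theorem~\ref{th:pk} gives a solution with
$\log\tr Z\le\tau\,(n+m)^{O(n^2+m)}$, which is the claim.
\end{proof}

Rational data can be multiplied by a positive common denominator. This only
rescales $B$, so it does not change the solution bounds.

\section{Examples}\label{se:examples}

We first follow the proof on the data of \cite[Example~3.11]{eitt}.

\begin{example}
Let $m=1$, $b=1$ and
\[
 A_1=\begin{pmatrix}-1&1\\1&0\end{pmatrix},\qquad
 C=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad
 W=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The matrix $W$ is strictly unbounded for $\primal$ and gives
$\beta(y)\ge1+y/2$. Since $f(0,0)=1$, we have $w^*=1$, and $M=1$ is a solution
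bound. Here $Z^\circ=\diag(0,0,\frac13)$, so two thirds of the trace are
unused, and $v=\frac13$. As $A_1$ is indefinite, \eqref{eq:cert} forces $y'=0$,
and then $X'_{12}\ge\frac13$ while $\tr X'=\frac23$. Thus
$\diag(\frac23W,0,0,\frac13)$ is the only optimal strategy of the first player.
\end{example}

The second example shows that the conclusion can fail when no trace is left
over.

\begin{example}\label{ex:sharp}
Let $n=m=1$, $A_1=1$, $b=3$ and $C=-1$. Then $W=1$ is strictly unbounded for
$\primal$, and
\[
 B(\diag(x,y,t))=\diag(y+t,\ 3t-x,\ -x-3y).
\]
We have $w^*=1$, attained exactly for $y^*=0$ and $x^*\ge2$. The solution
bounds are the numbers $M\ge3$, and Remark~\ref{re:sharp} covers all $M>1$.

Now take $M=1$. The strategy $\diag(\frac23,0,\frac13)$ of the second player
concedes at most $\frac13$. The strategy $\diag(0,\frac13,0,\frac23)$ of the
first player earns $(x+2y+t)/3\ge\frac13$, so it is optimal and $v=\frac13$. It
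has $u\ne v$, and neither $X'=0$ nor $y'=\frac13$ is an unbounded direction.
\end{example}

\section{Outlook}\label{se:outlook}

Elliott et al.\ \cite{eitt} ask how far their results extend to conic games.
The proof of Lemma~\ref{le:key} uses only a convex cone with a compact base, a
skew-symmetric bilinear form, and a linear function $t$ that is nonnegative on
the cone. It can therefore be read in that generality, with the matrix
inequalities taken in the order of the dual cone. The bound in
Section~\ref{se:M}, by contrast, depends on the semidefinite cone, and other
cones would need their own estimates.

\end{document}
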